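# The Limits of Debiased Off-Policy Evaluation with Fixed User Features and Finitely Many Session States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased off-policy estimator of Narita, Yasui and Yata is Neyman orthogonal to first order, so its bias is a product of two first-stage errors. We determine how far this can be improved in a model of recommendation sessions with time-invariant dynamics and an unknown, time-invariant behavior policy. The state consists of arbitrarily many user features, which stay fixed within a trajectory, and a session state with a fixed number of values. Action and session-transition probabilities are bounded away from zero. For $N$ trajectories with a fixed number $T\ge1$ of transitions, we construct a score that is orthogonal to order $\lceil T/2\rceil$. We bound its error in terms of the $L^p$ errors of the learned policy, transitions and rewards, for integer $p\ge2$ or $p=\infty$. We prove a matching lower bound for all estimators, given at least four session states, more than $2N^2$ feature values and generic first-stage estimates. When the three errors equal $\varepsilon$, the minimax rate is $N^{-1/2}+\varepsilon^{\min\{p,\lceil T/2\rceil+1\}}$, compared with $N^{-1/2}+\varepsilon^2$ for the original estimator.

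## 1 Introduction

A recommendation platform often wants to know the value of a new policy before deploying it, using only logs collected under an older one. Narita, Yasui and Yata (2021), henceforth NYY, address this problem with double/debiased machine learning (DML). They learn the behavior policy, the transition function and the mean reward by arbitrary methods, and insert the cross-fitted estimates into a doubly robust score.

If the three learners have errors $\varepsilon_\pi$, $\varepsilon_P$ and $\varepsilon_\mu$, the bias of this estimator is at most of order $\varepsilon_\pi(\varepsilon_P+\varepsilon_\mu)$. Inference therefore asks for errors of about $N^{-1/4}$ or less, which is demanding when users have many features. For a single decision, no estimator improves on the product of errors without further information (Jin and Syrgkanis, 2025).

The model of NYY has a feature that their estimator does not use to reduce bias: the same policy and dynamics operate at every step. A trajectory that returns to a state provides a second draw from the unknown distributions there. We ask how much bias these returns can remove.

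We study states that combine fixed, high-dimensional user features with a session state, such as the category last viewed. The session state takes a fixed number of values, and action and session-transition probabilities are bounded away from zero.

**Method.** We correct the doubly robust score using only the trajectory on which it is evaluated. The bias of that score is a polynomial in the first-stage errors. Give each policy or reward error a cost of one step, and each transition error a cost of two steps. We cancel every term whose total cost is at most $T$. For errors in the supremum norm, the remaining bias is at most of order

$$
\max\big\{\varepsilon_\pi^i\varepsilon_P^j\varepsilon_\mu^l:\ i\ge1,\ j\ge0,\ l\in\{0,1\},\ j+l\ge1,\ i+2j+l>T\big\}. \tag{1}
$$

The corrected score stays doubly robust and needs no additional learner or knowledge of the error rates.

**Lower Bound.** No estimator improves on (1) by more than a constant factor. This holds with at least four session states, more than $2N^2$ feature values, and first-stage estimates that satisfy a generic nondegeneracy condition. We obtain the matching rate for $L^p$ errors as well. In particular, the highest attainable order of Neyman orthogonality is exactly $\lceil T/2\rceil$. With supremum-norm errors, the requirement $N^{-1/4}$ relaxes to $N^{-1/6}$ at $T=3$ and to $N^{-1/12}$ at $T=9$, and no further.

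**Scope.** The results concern rates at a fixed horizon. The correction adds variance, and the constants can be large. We also show that the order of orthogonality still grows linearly in $T$ for irreducible aperiodic session chains with known zeros, and that the product $\varepsilon_\pi\varepsilon_\mu$ returns when there are too many session states.

## 2 Setup

### 2.1 Data Generating Process

The state is $S_t=(Z,X_t)$. The features $Z$ lie in a finite set $\mathcal Z$, which may grow arbitrarily fast with $N$. The session state $X_t$ lies in $\mathcal X=\{0,\dots,m-1\}$. The action space $\mathcal A$ is finite.

Each $z\in\mathcal Z$ has its own *local parameter* $\theta_z=(\pi_z,P_z,\mu_z)$. We impose no relation between different values of $z$. A trajectory

$$H=(Z,X_0,A_0,R_0,\dots,X_T,A_T,R_T)$$

starts from an unknown distribution $\nu$ of $(Z,X_0)$. At step $t$, the action $A_t$ is drawn from the behavior policy $\pi_Z(\cdot|X_t)$. The reward $R_t\in[0,1]$ is drawn from a distribution determined by $(Z,X_t,A_t)$, with mean $\mu_Z(X_t,A_t)$. Independently, $X_{t+1}$ is drawn from $P_Z(\cdot|X_t,A_t)$. We observe $N$ independent trajectories. This is a special case of the process in NYY.

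### 2.2 Prediction Target

For a known evaluation policy $\pi_e(a|z,x)$, which may be deterministic, the target is

$$
V=\mathbb E_\nu[v(X_0;\theta_Z)],\qquad v(x;\theta)=\mathbb E_{\pi_e,\theta}\Big[\sum_{t=0}^T\gamma^tR_t\,\Big|\,X_0=x\Big].
$$

We suppress the dependence of $v$ on $z$ through $\pi_e$. Note that $v$ does not depend on the behavior policy.

The analyst has first-stage estimates $\hat\theta_z=(\hat\pi_z,\hat P_z,\hat\mu_z)$. Let $\Theta_c$ be the set of local parameters whose action and transition probabilities are all at least $c$.

**Assumption 1.** The quantities $T\ge1$, $m$, $|\mathcal A|\ge2$, $\gamma\in(0,1]$ and $0<c<1/\max\{m,|\mathcal A|\}$ are fixed, and $\hat\theta_z\in\Theta_c$ for all $z$.

Let $\delta_\pi(z)$, $\delta_P(z)$ and $\delta_\mu(z)$ be the largest entrywise errors of the three estimates at $z$. For $p\in\{2,3,\dots,\infty\}$ and $\varepsilon=(\varepsilon_\pi,\varepsilon_P,\varepsilon_\mu)\in[0,1]^3$, consider the guarantee

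$$
\|\delta_\pi\|_{L^p(\nu)}\le\varepsilon_\pi,\qquad\|\delta_P\|_{L^p(\nu)}\le\varepsilon_P,\qquad\|\delta_\mu\|_{L^p(\nu)}\le\varepsilon_\mu. \tag{2}
$$

Following the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), we treat the estimates as fixed and define

$$
\mathcal R_N(\varepsilon)=\inf_{\hat V}\ \sup\ \big(\mathbb E(\hat V-V)^2\big)^{1/2}.
$$

The supremum is over all processes in Section 2.1 that satisfy (2). The estimator may use the data, the first-stage estimates and $\varepsilon$.

Let $\mathcal I_T$ be the set of integer triples $(i,j,l)$ in (1). For each triple, list $i$ copies of $\varepsilon_\pi$, $j$ copies of $\varepsilon_P$ and $l$ copies of $\varepsilon_\mu$. Let $[\varepsilon]_p^{ijl}$ be the product of the $\min\{p,i+j+l\}$ smallest entries of the list. Our rate is

$$
\Delta_{T,p}(\varepsilon)=\max_{(i,j,l)\in\mathcal I_T}[\varepsilon]_p^{ijl}.
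$$

For $p=\infty$ it equals (1).

## 3 Estimator and Its Properties

Fix $z$ and drop it from the notation. Let $\hat q_t$ and $\hat v_t$ be the step-$t$ value functions of $\pi_e$ in the model $(\hat P,\hat\mu)$, with $\hat v_{T+1}=0$. Let $\hat\rho_t=\prod_{t'\le t}\pi_e(A_{t'}|X_{t'})/\hat\pi(A_{t'}|X_{t'})$. The score used by NYY can be written as

$$
\psi(H;\hat\theta)=\hat v_0(X_0)+\sum_{t=0}^T\gamma^t\hat\rho_t\big\{R_t+\gamma\hat v_{t+1}(X_{t+1})-\hat q_t(X_t,A_t)\big\}. \tag{3}
$$

Express the first-stage errors as

$$
\alpha(x,a)=\frac{\pi(a|x)}{\hat\pi(a|x)}-1,\qquad\beta(x,a,y)=\frac{P(y|x,a)}{\hat P(y|x,a)}-1,\qquad\zeta=\mu-\hat\mu.
$$

Given $X_0$, the bias of $\psi$ is a polynomial in $(\alpha,\beta,\zeta)$ whose coefficients can be computed from $\hat\theta$. A monomial has *type* $(i,j,l)$ if these are its degrees in $\alpha$, $\beta$ and $\zeta$. Its *weight* is $i+2j+l$.

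The estimator has three steps.

1. Split the trajectories into a fixed number $K\ge2$ of equal folds. For each fold, learn $(\hat\theta_z)_z$ from the other folds.
2. For each held-out trajectory, subtract from $\psi$ the statistics in Appendix B, which cancel all bias terms of weight at most $T$. Call the result $\psi_*(H;\hat\theta_Z)$.
3. Report the sample mean $\hat V_*$ and the sample variance $\hat\sigma_*^2$ of these $N$ numbers.

Step 2 solves linear systems whose size depends only on $(m,|\mathcal A|,T)$.

**A. Cancelling the Bias.** We cut a trajectory into consecutive blocks with prescribed end states, so that the means of the blocks multiply. To leading order, one step measures a policy or reward error. Two steps measure a linear combination of transition errors, with the second step returning the path to a prescribed state.

The difficulty is that this second step also has a transition error, of the same size as the one being measured. Neighboring blocks share an endpoint as well, so they cannot be chosen independently. Lemma 1 shows that their products nevertheless span all polynomials of the required degree.

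**B. Higher-Order Neyman Orthogonality.** Call a score $\varphi$ *orthogonal to order $k$ at $\hat\theta$* if, for every $x$,

$$
\mathbb E_\theta[\varphi(H;\hat\theta)\mid X_0=x]-v(x;\theta)=O(\|\theta-\hat\theta\|^{k+1})\quad\text{as }\theta\to\hat\theta.
$$

We condition on $X_0$ because, as in NYY, the initial distribution is unrestricted and is not learned. For smooth scores on an open parameter set, Taylor's theorem makes this equivalent to the vanishing of the bias and its first $k$ derivatives in $\hat\theta$ at the truth (Mackey, Syrgkanis and Zadik, 2018). NYY establish the case $k=1$ for $\psi$.

**Proposition 1.** *Under Assumption 1, $\psi_*$ is bounded and uniformly continuous in $\hat\theta\in\Theta_c$, uniformly over $H$ and $\pi_e$. Given $(Z,X_0)$, its bias is a polynomial whose monomials all have types in $\mathcal I_T$. For fixed estimates satisfying (2),*

$$
|\mathbb E\psi_*(H;\hat\theta_Z)-V|\le C\Delta_{T,p}(\varepsilon),
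$$

*where $C$ depends only on $(T,m,|\mathcal A|,c)$.*

Every type in $\mathcal I_T$ has $i\ge1$ and $j+l\ge1$. The score is therefore exactly unbiased if either $\hat\pi$ or $(\hat P,\hat\mu)$ is correct. All proofs are in the appendices.

### 3.1 $\sqrt N$-consistency and Asymptotic Normality

Let $\sigma_*^2=\operatorname{Var}\psi_*(H;\theta_Z)$. The data generating process may change with $N$.

**Proposition 2.** *Suppose that Assumption 1 holds in every fold, that $\theta_z\in\Theta_c$ for all $z$, and that $\sigma_*^2$ is bounded away from zero. Suppose that the estimates satisfy (2) with probability tending to one, for a sequence $\varepsilon_N\to0$ with $\Delta_{T,p}(\varepsilon_N)=o(N^{-1/2})$. Then*

$$
\sqrt N\,\sigma_*^{-1}(\hat V_*-V)\rightsquigarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma_*^2-\sigma_*^2\to0\ \text{in probability}.
$$

**Remark 1.** The uncorrected score does incur a product bias in this model. Let $\pi_e$ be deterministic, $P=\hat P$ and $\mu=\hat\mu+h'$, and let $\pi=(1+h)\hat\pi$ on the actions that $\pi_e$ selects. For $h,h'>0$, the bias of (3) is

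$$h'\sum_{t=0}^T\gamma^t\{(1+h)^{t+1}-1\}\ge hh'.$$

With $T\ge3$ and $h=h'=N^{-1/5}$, this is at least $N^{-2/5}$. The corrected score has bias $O(N^{-3/5})$.

**Remark 2.** Each correction is a centered indicator of $A_T$ times a function of the earlier history. At the true parameter it is therefore uncorrelated with (3). Hence $\sigma_*^2$ equals the asymptotic variance in NYY plus the variance of the correction. When their rate condition holds, their estimator remains preferable.

### 3.2 Two Transitions as a Special Case

For $T=2$, only terms of type $(1,0,1)$ need to be cancelled. The coefficient of $\alpha(x,a)\zeta(x',a')$ in the bias is

$$
B(x,a;x',a')=\sum_{0\le t'\le t\le2}\gamma^t\,{\Pr}_{\pi_e,\hat P}\big(X_{t'}=x,A_{t'}=a,X_t=x',A_t=a'\mid X_0\big).
$$

A corrected score is

$$
\psi-\frac{R_1-\hat\mu(X_1,A_1)}{\hat P(X_1|X_0,A_0)\,\hat\pi(A_1|X_1)\,\hat P(X_2|X_1,A_1)}\sum_aB(X_2,a;X_1,A_1)\Big(\frac{1\{A_2=a\}}{\hat\pi(a|X_2)}-1\Big).
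$$

The reward at step 1 measures $\zeta$, and the action at step 2 measures $\alpha$. Terms of type $(1,1,0)$ would need a third transition.

## 4 Lower Bound

The following triples in $\mathcal I_T$ are called *critical*:

$$
(T,0,1),\qquad(1,\lceil T/2\rceil,0),\qquad(T+1-2j-l,\,j,\,l)\quad\text{for }1\le j<\lceil T/2\rceil,\ l\in\{0,1\}.
$$

Every triple in $\mathcal I_T$ is coordinatewise at least as large as a critical one. So the maximum defining $\Delta_{T,p}$ is attained at a critical triple.

Suppose $m\ge4$. Fix $z$ and let $a_x$ maximize $\pi_e(\cdot|z,x)$. To each critical triple $(i,j,l)$ we attach a start state $x_0$ and a perturbation $\theta(u,r)$ of $\hat\theta_z$:

- The start state is $x_0=1$ if $T$ is odd and $j=\lceil T/2\rceil$. Otherwise it is $x_0=0$.
- The perturbation adds $u$ to $\hat P(0|1,a_1)$ and subtracts $u$ from $\hat P(2|1,a_1)$.
- It adds $r$ to $\hat\mu(1,a_1)$ if $j=0$, and to $\hat\mu(3,a_3)$ if $j\ge1$.

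**Assumption 2.**

(a) $m\ge4$ and $|\mathcal Z|>2N^2$.

(b) There is $\kappa>0$ such that, for every $z$, we have $c\le\hat\mu_z\le1-c$ and $|v(0;\hat\theta_z)-v(1;\hat\theta_z)|\ge\kappa$, and for every critical triple,

$$
\big|\partial_u^j\partial_r^l\,v(x_0;\theta(u,r))\big|_{u=r=0}\ge\kappa.
$$

Part (b) says that the value responds to these perturbations. It is generic. By Lemma 3, for any evaluation policy, the differences and derivatives in (b) vanish only on a Lebesgue-null set of $(\hat P_z,\hat\mu_z)$.

### 4.1 The Minimax Rate

**Proposition 3.** *Under Assumptions 1 and 2, for every $p\in\{2,3,\dots,\infty\}$ and $\varepsilon\in[0,1]^3$,*

$$
c'\{N^{-1/2}+\Delta_{T,p}(\varepsilon)\}\ \le\ \mathcal R_N(\varepsilon)\ \le\ C'\{N^{-1/2}+\Delta_{T,p}(\varepsilon)\}.
$$

*The positive constants depend only on $(T,m,|\mathcal A|,c,\kappa)$. The sample mean of $\psi_*$ attains the upper bound for all $p$ and $\varepsilon$ simultaneously.*

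The lower bound comes from counting visits. Information about $u^j$ is carried only by trajectories that leave state 1 at least $j$ times. Each departure uses up a step elsewhere, which leaves few draws from the behavior policy at state 1. A suitable mixture of behavior policies can then hide the change in value completely.

**Corollary 1.** *Under Assumptions 1 and 2:*

*(a) The score $\psi_*$ is orthogonal to order $\lceil T/2\rceil$ at each $\hat\theta_z$, and no score is orthogonal to a higher order there.*

*(b) If all three errors equal $\varepsilon$, then $\mathcal R_N\asymp N^{-1/2}+\varepsilon^{d}$, where $d=\min\{p,\lceil T/2\rceil+1\}$. The rate $N^{-1/2}$ is attainable if and only if $\varepsilon=O(N^{-1/(2d)})$.*

The first cases are as follows.

| $T$ | $\Delta_{T,\infty}$, up to constants | Highest order |
|---|---|---|
| 1 | $\varepsilon_\pi\varepsilon_P+\varepsilon_\pi\varepsilon_\mu$ | 1 |
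| 2 | $\varepsilon_\pi\varepsilon_P+\varepsilon_\pi^2\varepsilon_\mu$ | 1 |
| 3 | $\varepsilon_\pi\varepsilon_P(\varepsilon_\pi+\varepsilon_P+\varepsilon_\mu)+\varepsilon_\pi^3\varepsilon_\mu$ | 2 |
| 4 | $\varepsilon_\pi\varepsilon_P^2+\varepsilon_\pi^2\varepsilon_P(\varepsilon_\pi+\varepsilon_\mu)+\varepsilon_\pi^4\varepsilon_\mu$ | 2 |

With known transitions, $\Delta_{T,\infty}=\varepsilon_\pi^T\varepsilon_\mu$. With only mean-square guarantees and $T\ge2$,

$$\Delta_{T,2}\asymp\varepsilon_\pi\varepsilon_P+\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_\mu\}.$$

So even in $L^2$ the reward term of the product bound can be improved. Improving the transition term requires control of higher moments.

### 4.2 The Role of the Session Structure

Positivity of all transitions gives the exact order $\lceil T/2\rceil$. Linear growth in $T$ needs less.

**Proposition 4.** *Fix $z$. Suppose that $\hat\pi$ is positive and that $P$ is known to vanish wherever $\hat P$ does. Suppose that under $\hat\theta$ every session state can reach every session state in exactly $\ell$ steps. Then some score is orthogonal to order $\lfloor(T+1)/(2\ell+1)\rfloor$ at $\hat\theta$.*

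Some restriction on the number of session states is necessary.

**Proposition 5.** *Let $\mathcal A=\{0,1\}$, let $\pi_e$ always choose action 1, and let $\hat\pi\equiv\hat\mu\equiv1/2$ and $\hat P\equiv1/m$. For every $m$, $N$, $p$ and $\varepsilon$, and all sufficiently large $|\mathcal Z|$,*

$$\mathcal R_N(\varepsilon)\ge c_T\min\big\{\varepsilon_\pi\varepsilon_\mu,\sqrt{m/N}\big\},$$

*where $c_T>0$ depends only on $T$.*

## 5 Related Work

The score (3) is due to Jiang and Li (2016) and Thomas and Brunskill (2016). NYY combine it with the cross-fitting theory of Chernozhukov et al. (2018), whose argument we follow in Proposition 2. Kallus and Uehara (2020, 2022) use Markov structure and time invariance to reduce variance. Their bias remains a product of two errors. We use time invariance to reduce the bias itself.

The closest lower bounds are those of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). They show that first-order debiasing is minimax for many functionals, including the average treatment effect. Our rate has the same product form at $T=1$ and can be strictly smaller for longer trajectories. Liu, Mukherjee and Robins (2026) study the inadmissibility of DML in structure-agnostic models, whereas our improvement is in the minimax rate.

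Higher-order corrections go back at least to Robins et al. (2008). Mackey et al. (2018) define higher-order Neyman orthogonality. They and Jin, Mackey and Syrgkanis (2025) show that its availability in partially linear models depends on the treatment noise. Lee and Weidner (2026) use further treatment draws at the same covariate value to obtain higher powers of the error in a reference propensity score. Our one-step action blocks use the same idea.

The closest construction is that of Bonhomme, Jochmans and Weidner (2026). They orthogonalize to a given order in likelihood models with unit-specific parameters, provided that a covariance matrix of higher-order likelihood derivatives is invertible. They note that this can fail for discrete outcomes. Our contribution is to determine how much orthogonality a controlled Markov chain permits, and to prove the corresponding limit for all estimators. For odd $T$, their matrix is singular at the order we attain: from start state 0, every trajectory probability has degree at most $\lfloor T/2\rfloor$ in the perturbation $u$ of Section 4. Browning and Carro (2014) study the related identification problem for mixtures of two-state chains.

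Lower bounds based on priors with matching moments are standard (Lepski, Nemirovski and Spokoiny, 1999). The step specific to our problem is the count of visits in Lemma 4. Proposition 5 adapts the random-sign construction of Robins et al. (2009).

## 6 Conclusion

With fixed user features and a small, fully connected session chain, longer trajectories allow less accurate first-stage learners. Under the conditions of Proposition 3, the attainable rate follows one rule: a policy or reward error costs one step to cancel, a transition error costs two, and $T$ steps are available. We have not optimized the variance of the correction. Its best dependence on $m$ and $T$ remains open, as does the exact order of orthogonality for general transition graphs.

# Appendices

## A Lemmas

For Lemmas 1 and 2, fix $z$, $\hat\theta\in\Theta_c$ and any start state $x_0$. The errors $\alpha$ and $\beta$ lie in the linear spaces defined by

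$$
\sum_a\hat\pi(a|x)\alpha(x,a)=0,\qquad\sum_y\hat P(y|x,a)\beta(x,a,y)=0. \tag{4}
$$

Polynomials are functions on these spaces. As coordinates we use all entries except those for one fixed action in $\alpha$ and one fixed next state in $\beta$. We write $O_{\rm w}(n)$ for a polynomial whose monomials all have weight at least $n$. Put

$$
\hat Q(x,y)=\sum_a\hat\pi(a|x)\hat P(y|x,a),\qquad\bar\beta(x,y)=\sum_a\hat\pi(a|x)\beta(x,a,y).
$$

For $g:\mathcal X\to\mathbb R$ with $\sum_yg(y)=0$, define the linear form

$$
L(x,a,g,w)=\sum_yg(y)\{\beta(x,a,y)+\bar\beta(y,w)\}.
$$

**Lemma 1.** *Fix $w\in\mathcal X$ and $j\ge0$. The products $\prod_{n=1}^jL(y_n,b_n,g_n,y_{n+1})$ with $y_{j+1}=w$ span the space $\mathcal H_j$ of homogeneous polynomials of degree $j$ in $\beta$.*

*Proof.* Let $\mathcal L_j$ be their span. The claim holds for $j=0$. Assume $\mathcal L_{j-1}=\mathcal H_{j-1}$.

Let $\mathcal D$ be the span of the forms $\sum_yg(y)\{\beta(x,a,y)-\beta(x',a',y)\}$, and let $\mathcal K$ be the subspace on which they all vanish. Subtract two products that differ only in $(y_1,b_1)$. The term involving $y_2$ in the first factor cancels. What remains is an arbitrary generator of $\mathcal D$ times an arbitrary generator of $\mathcal L_{j-1}$.

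Thus $\mathcal L_j$ contains the span of $\mathcal D\cdot\mathcal H_{j-1}$. This span consists of all elements of $\mathcal H_j$ that vanish on $\mathcal K$, as one sees by extending a basis of $\mathcal D$ to a coordinate system. It remains to show that the products, restricted to $\mathcal K$, span all homogeneous polynomials of degree $j$ on $\mathcal K$.

For $\beta\in\mathcal K$, the vectors $\beta(x,a,\cdot)$ differ from one another by constants. By (4), there is a function $h$ such that

$$\beta(x,a,y)=h(y)-\sum_{y'}\hat P(y'|x,a)h(y').$$

Hence $\bar\beta(y,w')=h(w')-(\hat Qh)(y)$ for every $w'$. Since $g$ sums to zero,

$$
L(x,a,g,w')=\sum_yg(y)(h-\hat Qh)(y).
$$

On $\mathcal K$, the form therefore depends only on $g$.

If this expression vanishes for all $g$, then $h-\hat Qh$ is constant. Evaluating at a maximizer and a minimizer of $h$ shows that the constant is zero. Since $\hat Q$ is irreducible, $h$ is constant, and so $\beta=0$. These forms thus span the dual of $\mathcal K$. The functions $g_1,\dots,g_j$ can be chosen freely, so the products span all homogeneous polynomials of degree $j$ on $\mathcal K$. ∎

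**Lemma 2.** *Let $n\ge1$ and $w\in\mathcal X$. For every polynomial $B(\alpha,\beta)$ there is a function $G(A_0,X_1,\dots,A_{n-1},X_n)$, equal to zero unless $X_n=w$, such that*

$$\mathbb E_\theta[G\mid X_0=x_0]=B+O_{\rm w}(n).$$

*If $B$ vanishes at $\beta=0$, so does this expectation. For $B$ of bounded degree, $G$ can be chosen linear in $B$ and continuous in $\hat\theta\in\Theta_c$.*

*Proof.* A *block from $x$ to $x'$* is a function of a stretch of the trajectory that vanishes unless the stretch starts at $x$ and ends at $x'$. Its *mean* is its expectation given that the stretch starts at $x$. By time invariance, the mean does not depend on where the block is placed. By the Markov property, the means of consecutive blocks with matching endpoints multiply. We use three kinds of block.

A *connector* is $1\{X_t=x,X_{t+1}=x'\}/\hat P(x'|x,A_t)$. Its mean is

$$W(x,x')=1+\sum_a\pi(a|x)\beta(x,a,x')=1+\bar\beta(x,x')+O_{\rm w}(3).$$

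An *action block* is a connector times $1\{A_t=a\}/\hat\pi(a|x)-1$. Its mean is

$$(1+\alpha(x,a))(1+\beta(x,a,x'))-W(x,x')=\alpha(x,a)+O_{\rm w}(2).$$

A *transition block* has two steps and equals

$$
\frac{1\{X_t=x,\ A_t=a,\ X_{t+2}=x'\}\,g(X_{t+1})}{\hat\pi(a|x)\,\hat P(X_{t+1}|x,a)\,\hat P(x'|X_{t+1},A_{t+1})},
$$

where $g$ sums to zero. Its mean is

$$
(1+\alpha(x,a))\sum_yg(y)(1+\beta(x,a,y))W(y,x')=L(x,a,g,x')+O_{\rm w}(3).
$$

At $\beta=0$ this mean is zero for every $\alpha$.

Now take a monomial $M$ of degree $i$ in $\alpha$ and $j$ in $\beta$, with $i+2j\le n-1$. By Lemma 1, it is a linear combination of products

$$
\prod_{k=1}^i\alpha(x_k,a'_k)\prod_{k=1}^jL(y_k,b_k,g_k,y_{k+1}),\qquad y_{j+1}=w.
$$

For each product, concatenate the following blocks:

1. $n-i-2j\ge1$ connectors from $x_0$ to $x_1$, or to $y_1$ if $i=0$;
2. action blocks along $x_1,\dots,x_i,y_1$;
3. transition blocks along $y_1,\dots,y_{j+1}$.

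The same linear combination of these statistics has mean $M+O_{\rm w}(i+2j+1)$. If $j\ge1$, that mean vanishes at $\beta=0$.

Starting from $B$, cancel in turn the monomials of weight $0,1,\dots,n-1$ in the current remainder. Each stage introduces only higher weights. If $B$ vanishes at $\beta=0$, only monomials with $j\ge1$ ever occur. This proves the first two claims.

For the last claim, restrict the functions $g_k$ to a fixed basis, and represent each monomial by the coefficient vector of least Euclidean norm. By Lemma 1, the corresponding matrix has full row rank throughout $\Theta_c$. Its entries are continuous in $\hat\theta$, so the least-norm solution is continuous too. ∎

**Lemma 3.** *Let $m\ge4$ and $\gamma>0$, and fix $\pi_e$. The difference $v(0;\hat\theta)-v(1;\hat\theta)$ and the derivatives in Assumption 2(b) are nonzero polynomials in $(\hat P,\hat\mu)$.*

*Proof.* They are polynomials, so it suffices to find one point where none vanishes. This point may lie on the boundary of the parameter set.

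For all actions, let state 0 move to 1 or 3 with equal probability, and let every other state move to 2. Let the mean reward be 1 at state 0 and zero elsewhere. Then $v(0)=1$ and $v(1)=0$.

State 2 is absorbing and earns nothing, so $v(x_0;\theta(u,r))$ has nonnegative coefficients in $(u,r)$. A positive contribution to the coefficient of $u^jr^l$ comes from the final reward on the following path:

- for $j=0$, the path $0,1$;
- for $j\ge1$ and $x_0=0$, state 0 followed by $j$ copies of $(1,0)$, and then state 3 if $l=1$;
- for $x_0=1$, $j$ copies of $(1,0)$.

These paths have $1$, $2j+l$ and $2j-1$ transitions, respectively. Each number is at most $T$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, there are constants $h_0\in(0,c/(2T)]$ and $c_1>0$ with the following property. For every $z$, every critical triple $(i,j,l)$ and all $h_\pi,h_P,h_\mu\in(0,h_0]$, there are two finitely supported distributions $\Pi_z^+$ and $\Pi_z^-$ of the local parameter such that:*

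*(a) on their supports, $\delta_\pi\le ih_\pi$, $\delta_P\le jh_P$ and $\delta_\mu\le lh_\mu$;*

*(b) with Bernoulli rewards and the start state $x_0$ attached to the triple, they induce the same distribution of one trajectory;*

*(c) $\int v(x_0;\theta)\,d(\Pi_z^+-\Pi_z^-)\ge c_1h_\pi^ih_P^jh_\mu^l$.*

*Proof.* Extend $\theta(u,r)$ to $\theta(s,u,r)$ by setting $\pi(a_1|1)=s$ and rescaling the other action probabilities at state 1 proportionally. Put $\hat s=\hat\pi(a_1|1)$ and $d=\max\{j,1\}$. Let $\nabla_s,\nabla_u,\nabla_r$ be forward differences with steps $h_\pi,h_P,h_\mu$. Define a finitely supported signed measure $\Lambda$ by

$$
\Lambda F=\nabla_s^i\big[s^{-d}\,\nabla_u^j\nabla_r^lF(s,u,r)\big]\Big|_{(\hat s,0,0)}.
$$

Since $i,j,l\le T$ and $h_0\le c/(2T)$, its support consists of valid parameters satisfying (a). Its total variation is at most $2^{i+j+l}c^{-d}$.

We claim that $\Lambda$ annihilates the probability of every trajectory. This probability has the form

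$$s^{n_1}(1-s)^{n_2}F_1(u)F_2(r).$$

Here $n_1$ counts visits to state 1 with action $a_1$, and $n_2$ counts the other visits to state 1. The degree of $F_1$ is at most the number of transitions from $(1,a_1)$ into $\{0,2\}$. The degree of $F_2$ is at most the number of visits to the pair whose reward is perturbed.

The operator $\nabla_u^j\nabla_r^l$ gives zero unless there are at least $j$ such transitions and at least $l$ such visits. In that case $n_1\ge d$. Moreover $n_1+n_2\le d+i-1$, as we now check.

- If $j=0$, the trajectory starts at 0. So $n_1+n_2\le T=d+i-1$.
- If $j\ge1$ and $x_0=0$, then $i+2j+l=T+1$. Time 0, the $j$ arrivals in $\{0,2\}$ and the $l$ visits to state 3 are distinct times spent away from state 1. So $n_1+n_2\le T-j-l=d+i-1$.
- If $x_0=1$, then $T+1=2j$ and $i=1$. The $j$ arrivals give $n_1+n_2\le j=d+i-1$.

Therefore $s^{n_1-d}(1-s)^{n_2}$ is a polynomial of degree less than $i$, and $\nabla_s^i$ annihilates it. This proves the claim. Summing over trajectories also gives $\Lambda1=0$.

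The value does not depend on $s$, so $\Lambda v=(\nabla_s^is^{-d})(\nabla_u^j\nabla_r^lv)$. By the mean value theorem, the first factor has absolute value at least $h_\pi^i$. The second is $h_P^jh_\mu^l$ times an average of $\partial_u^j\partial_r^lv$ over $[0,jh_P]\times[0,lh_\mu]$. This derivative is Lipschitz, uniformly over the parameters. For small enough $h_0$, Assumption 2(b) gives

$$|\Lambda v|\ge(\kappa/2)\,h_\pi^ih_P^jh_\mu^l.$$

The positive and negative parts of $\Lambda$ thus have equal, positive and uniformly bounded mass. Normalize them, and label as $\Pi_z^+$ the one with the larger mean value. ∎

**Lemma 5.** *Suppose two priors on processes satisfying (2) induce data distributions within total variation distance $1/4$. If $V$ has prior means $V^\pm$ and prior standard deviations at most $\eta$, then $\mathcal R_N(\varepsilon)\ge|V^+-V^-|/3-\eta$.*

*Proof.* Every estimator satisfies $(\hat V-V^+)^2+(\hat V-V^-)^2\ge(V^+-V^-)^2/2$. Integrate against the minimum of the two data distributions, which has mass at least $3/4$. Under one of the priors, the mean squared distance from $\hat V$ to that prior's mean is at least $3(V^+-V^-)^2/16$. The triangle inequality in $L^2$ completes the proof. ∎

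## B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Condition on $(Z,X_0)=(z,x_0)$ and let $b=\mathbb E_\theta\psi-v(x_0;\theta)$. This is a polynomial in $(\alpha,\beta,\zeta)$, affine in $\zeta$.

It vanishes when $(\beta,\zeta)=0$, because every residual in (3) then has conditional mean zero. It also vanishes when $\alpha=0$. In that case the weights change the action distribution to $\pi_e$, and the expectations of the $\hat q_t$ and $\hat v_t$ terms telescope. Both identities hold on relatively open sets, so they are polynomial identities. We can therefore write

$$
b=\sum_{x,a}\alpha(x,a)\Big\{B_{xa}(\alpha,\beta)+\sum_{x',a'}\zeta(x',a')B_{xa}^{x'a'}(\alpha,\beta)\Big\},\qquad B_{xa}(\alpha,0)=0. \tag{5}
$$

To fix the decomposition, assign each monomial to its first $\alpha$-coordinate in a fixed ordering. Define

$$U_{xa}=1\{X_T=x\}\Big(\frac{1\{A_T=a\}}{\hat\pi(a|x)}-1\Big).$$

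Given the history up to $X_T=x$, it has mean $\alpha(x,a)$.

*Terms without $\zeta$.* Apply Lemma 2 to $B_{xa}$ with $n=T$ and $w=x$. Subtract $GU_{xa}$ from the score. The corresponding term of (5) becomes $\alpha(x,a)$ times a polynomial that is $O_{\rm w}(T)$ and vanishes at $\beta=0$. Its monomials have $i\ge1$, $j\ge1$, $l=0$ and weight greater than $T$.

*Terms with $\zeta$.* If $T=1$, their types already lie in $\mathcal I_T$. If $T\ge2$, use the block

$$
Y=\frac{1\{X_{T-1}=x',\ A_{T-1}=a',\ X_T=x\}\,(R_{T-1}-\hat\mu(x',a'))}{\hat\pi(a'|x')\,\hat P(x|x',a')}.
$$

Its mean is $\zeta(x',a')(1+e)$, where $1+e=(1+\alpha(x',a'))(1+\beta(x',a',x))$ and $e=O_{\rm w}(1)$.

Apply Lemma 2 to $B_{xa}^{x'a'}\sum_{k=0}^{T-2}(-e)^k$ with $n=T-1$ and $w=x'$. The resulting $G$ satisfies

$$(1+e)\,\mathbb E_\theta G=B_{xa}^{x'a'}+O_{\rm w}(T-1).$$

Subtract $GYU_{xa}$ from the score. The corresponding term of (5) becomes $\alpha(x,a)\zeta(x',a')$ times a polynomial in $(\alpha,\beta)$ that is $O_{\rm w}(T-1)$. Its monomials have $i\ge1$, $l=1$ and weight greater than $T$.

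Let $\psi_*$ be the score after all these subtractions. Its bias has only types in $\mathcal I_T$. The bias has degree at most $T+1$ in $\alpha$ and $T$ in $\beta$, so the number of monomials is bounded. All coefficients are continuous in $(\hat\theta,\pi_e(\cdot|z,\cdot),\gamma)$, which ranges over a compact set if we allow $\gamma\in[0,1]$. This gives boundedness, uniform continuity and a uniform bound on the coefficients of the bias.

Finally, $|\alpha|\le\delta_\pi/c$, $|\beta|\le\delta_P/c$ and $|\zeta|\le\delta_\mu$. In the product $\delta_\pi^i\delta_P^j\delta_\mu^l$, keep the $\min\{p,i+j+l\}$ factors with the smallest error bounds, and bound the others by one. Hölder's inequality gives $\mathbb E_\nu[\delta_\pi^i\delta_P^j\delta_\mu^l]\le[\varepsilon]_p^{ijl}$. Summing over monomials completes the proof. ∎

**Proof of Proposition 2.** Fix a fold and condition on the others, on the event that (2) holds. Let $D=\psi_*(H;\hat\theta_Z)-\psi_*(H;\theta_Z)$.

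Proposition 1 gives $\mathbb E\psi_*(H;\theta_Z)=V$ and $\mathbb ED=o(N^{-1/2})$. Boundedness, uniform continuity and $\varepsilon_N\to0$ give $\mathbb ED^2=o(1)$. By Chebyshev's inequality, the fold average of $D$ is $o_P(N^{-1/2})$.

Since $K$ is fixed, $\hat V_*$ differs from the sample mean of $\psi_*(H;\theta_Z)$ by $o_P(N^{-1/2})$. These variables are independent and uniformly bounded, with variance bounded below, so the Lindeberg theorem applies. Their sample variance is $\sigma_*^2+o_P(1)$. The sample mean of $D^2$ is $o_P(1)$, so the same holds for $\hat\sigma_*^2$. ∎

## C Proofs of Proposition 3 and Corollary 1

**Proof of Proposition 3.** The upper bound follows from Proposition 1 and the boundedness of $\psi_*$.

*The sampling term.* Take $\theta=\hat\theta$. Let $Z$ be constant and let $X_0\in\{0,1\}$ be Bernoulli with unknown mean. The initial states are then sufficient, and $V$ is an affine function of that mean with slope at least $\kappa$ in absolute value. The minimax root mean squared error for a Bernoulli mean is $1/\{2(\sqrt N+1)\}$. Hence

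$$\mathcal R_N(\varepsilon)\ge\kappa/(4\sqrt N). \tag{6}$$

*The bias term.* Assume $\Delta_{T,p}(\varepsilon)>0$ and choose a critical triple $(i,j,l)$ that attains it. All entries of its list are then positive.

If $i+j+l\le p$, put $\tau=\omega=1$. Otherwise let $\tau$ be the $p$-th smallest entry of the list, and put $\omega=\tau^p$. For each component $\bullet\in\{\pi,P,\mu\}$ that occurs in the list, set

$$h_\bullet=h_0\min\{1,\varepsilon_\bullet/\tau\}.$$

Set any remaining step to $h_0$.

Start every trajectory at the state $x_0$ attached to the triple, and use Bernoulli rewards. Give mass $1-\omega$ to one feature value $z_0$, and set $\theta_{z_0}=\hat\theta_{z_0}$. Spread mass $\omega$ uniformly over the other $J\ge2N^2$ values. Under the prior $\pm$, draw their parameters independently from the distributions $\Pi_z^\pm$ of Lemma 4.

By Lemma 4(a), each perturbed component has $L^p$ error at most $\tau Th_\bullet\le\varepsilon_\bullet$. The other components have error zero. So (2) holds throughout the support of both priors.

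The observed features have the same distribution under both priors. If no value other than $z_0$ is repeated, Lemma 4(b) shows that the conditional distributions of the data also agree. A repeat has probability at most $N^2/(2J)\le1/4$, which bounds the total variation distance.

By Lemma 4(c), the prior means of $V$ differ by at least

$$
c_1\,\omega\,h_\pi^ih_P^jh_\mu^l=c_1h_0^{i+j+l}[\varepsilon]_p^{ijl}\ge c_2\Delta_{T,p}(\varepsilon)
$$

for a constant $c_2>0$. To see the equality when $i+j+l>p$, note that each of the $p$ smallest entries is divided by $\tau$, which cancels $\omega=\tau^p$. Every other entry contributes only the factor $h_0$.

By independence, the prior standard deviations of $V$ are at most $(T+1)/\sqrt J\le(T+1)/N$. Lemma 5 gives

$$\mathcal R_N(\varepsilon)\ge c_2\Delta_{T,p}(\varepsilon)/3-(T+1)/N.$$

By (6), $(T+1)/N\le4(T+1)\mathcal R_N(\varepsilon)/\kappa$. Rearranging bounds $\mathcal R_N(\varepsilon)$ below by a constant multiple of $\Delta_{T,p}(\varepsilon)$. Together with (6), this proves the proposition. ∎

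**Proof of Corollary 1.** Put $k=\lceil T/2\rceil$. Every triple in $\mathcal I_T$ satisfies

$$2(i-1+j+l)\ge i-1+2j+l\ge T.$$

Its total degree is therefore at least $k+1$, with equality at $(1,k,0)$. This proves (b) and the first half of (a).

Now apply Lemma 4 to $(1,k,0)$ with all steps equal to $h$. Any score has the same expectation under the two mixtures. Its two average biases therefore differ by at least $c_1h^{k+1}$. Both mixtures are supported within $O(h)$ of $\hat\theta_z$. Letting $h\to0$ rules out a bias of order $O(\|\theta-\hat\theta_z\|^{k+2})$. ∎

## D Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Put $k=\lfloor(T+1)/(2\ell+1)\rfloor$. The score $\psi$ handles $k\le1$, so assume $k\ge2$. In this proof we use ordinary degree, and define $\beta$ only on allowed transitions.

For an allowed transition $e=(x,a,y)$, put $\lambda(e)=\alpha(x,a)+\beta(x,a,y)$. Extend $\lambda$ additively to paths. The indicator of a path, divided by its probability under $\hat\theta$, is a block. Its mean is $1+\lambda(\text{path})$ plus terms of higher degree.

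Fix a state $o$. For each $x$, fix paths $I_x$ from $o$ to $x$ and $O_x$ from $x$ to $o$, each of length $\ell$. Consider differences of two blocks for loops $I_xO_x$, and differences of two blocks for loops $I_xeO_y$. Their means have no constant term.

We claim that their linear terms span all linear forms in $(\alpha,\beta)$. Suppose that they all vanish at some point. Then $\lambda(I_x)+\lambda(O_x)$ is constant, and so is $\lambda(I_x)+\lambda(e)+\lambda(O_y)$. Hence

$$\lambda(x,a,y)=c_3+h(y)-h(x)$$

for a constant $c_3$, where $h(x)=\lambda(I_x)$. Averaging over $(a,y)$ and using (4) gives $h-\hat Qh=c_3$. As in Lemma 1, $c_3=0$ and $h$ is constant. Thus $\lambda=0$, and (4) gives $\alpha=\beta=0$. This proves the claim.

Multiplying the block for $I_xeO_y$ by the reward residual at step $e$ gives a block with leading term $\zeta(x,a)$. So the leading terms of blocks from $o$ to $o$, of length at most $2\ell+1$, span all linear forms in $(\alpha,\beta,\zeta)$.

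A product of at most $k-1$ such blocks uses at most $T-2\ell$ steps. Paths of every length at least $\ell$ exist between any two states. We can therefore fill the remaining steps with path blocks from $x_0$ to $o$ and from $o$ to any prescribed $X_T$. Successive cancellation, as in Lemma 2, then matches any polynomial through degree $k-1$.

Apply this to each expression in braces in (5), multiply the resulting statistic by $U_{xa}$, and subtract it from $\psi$. Every remaining bias term has degree at least $k+1$. ∎

**Proof of Proposition 5.** Put $a=\varepsilon_\pi/2$ and $b=\varepsilon_\mu/8$, and assume $ab>0$. Let $\nu$ be uniform, let $P=\hat P$, and use Bernoulli rewards.

Under the prior $\pm$, draw independently for each $(z,x)$ a pair of signs $(\xi,\xi')$ with zero means and $\mathbb E\xi\xi'=\pm\varrho$, where $\varrho\in(0,1]$ is chosen below. Set

$$
\pi_z(1|x)=\frac{1+a\xi}2,\qquad\mu_z(x,1)=\frac12+\frac{b\xi'}{1+a\xi},\qquad\mu_z(x,0)=\frac12.
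$$

These parameters satisfy (2). The probabilities of the action–reward pairs are $(1+a\xi)/4\pm b\xi'/2$ and $(1-a\xi)/4$. They are affine in $(a\xi,b\xi')$ and are at least $1/16$.

The session states are independent and uniform. Condition on their path. If no state repeats, the two priors induce the same distribution of actions and rewards. Otherwise, the probabilities differ only through monomials that are odd in both signs at some state. They therefore differ by at most $C_T\varrho ab$, and each is at least $16^{-(T+1)}$.

A state repeats with probability at most $(T+1)^2/m$. The chi-square divergence between the two distributions of one trajectory is thus at most $C_T'(\varrho ab)^2/m$.

Choose $\varrho=\min\{1,c_4\sqrt{m/N}/(ab)\}$, with $c_4>0$ small and depending only on $T$. Given distinct feature values, the $N$ trajectories are independent, and the two data distributions are within total variation distance $1/8$. For large $|\mathcal Z|$, a feature value repeats with probability at most $1/8$.

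The prior mean of $\mu_z(x,1)$ is $1/2\mp\varrho ab/(1-a^2)$. So the prior means of $V$ differ by at least $2\varrho ab$. The prior standard deviations tend to zero as $|\mathcal Z|\to\infty$. Lemma 5 completes the proof. ∎
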